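\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\V}{\mathcal V}
\newcommand{\CC}{\mathcal C}
\newcommand{\ER}{\mathcal E_{\rm R}}
\newcommand{\EL}{\mathcal E_{\rm LS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\bf Dimension-Free Efficiency Bounds for Rank Regression\\ with Gaussian Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
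With a fixed number of covariates, Wilcoxon rank regression is asymptotically at least $108/125=0.864$ times as efficient as least squares, whatever the noise density. We prove that for Gaussian covariates this Hodges--Lehmann bound holds in every dimension and under every closed convex constraint. So does its analogue $e_\varphi$ for every nondecreasing, locally absolutely continuous, square-integrable score $\varphi$. Once $n$ exceeds a threshold depending only on a tolerance $\delta$ and the confidence level, rank regression on $(1+2\delta)n/e_\varphi$ observations has prediction error at most $1+\delta$ times that of least squares on $n$ of them, unless least squares interpolates or its error is already of order $n^{-1/2}$. The noise may be any vector independent of the covariates whose empirical variance grows by at most a factor $1+\delta$ between the two samples. For Lipschitz scores the constant $e_\varphi$ is optimal. A version that is uniform in the constraint level compares the rank Lasso with the Lasso without sparsity, signal strength or restricted eigenvalue assumptions. For a class of scores including the Wilcoxon and normal scores, the bound extends to global minimizers under non-convex constraints and penalties, provided that $n$ is a large multiple of the effective dimension. The main step shows that the ties which a high-dimensional fit creates among its residuals cannot push the efficiency below its classical infimum.
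\end{abstract}

\section{{\large Introduction}}

The case for rank methods rests on two classical inequalities. Hodges and Lehmann (1956) showed that the Pitman efficiency of the Wilcoxon procedure relative to least squares is never below $108/125$. Chernoff and Savage (1958) showed that for normal scores it is never below one. A statistician who uses ranks may therefore gain a great deal under heavy tails, and risks at most a small, known fraction of the sample. Jure\v{c}kov\'a (1971) and Jaeckel (1972) carried the theory over to the linear model
\begin{equation}\label{eq:model}
Y_i=X_i^\top\beta^*+\epsilon_i,\qquad X_i\in\R^p,
\end{equation}
with $p$ fixed. If the noise has density $f$ and distribution function $F$, the rank estimator with a standardized score-generating function $\varphi$ has asymptotic variance proportional to $c_H(f)^{-2}$. Its worst-case efficiency relative to least squares is $e_\varphi$, where
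\begin{equation}\label{eq:eff}
c_H(f)=\int\varphi'\{F(z)\}f(z)^2\,dz,\qquad e_\varphi=\inf_f\ \Var(f)\,c_H(f)^2,
\end{equation}
and the infimum runs over all densities with finite variance.

Tu, Wu, Zhang and Zhou (2026) recently developed generalized rank regression (GRR), which treats the score as a design choice and allows $p$ to grow. They recover the variance factor $c_H^{-2}$ when $(p\log n)^3=o(n)$, and they leave a systematic study of high-dimensional models open. For $p>n$, the usual efficiency claims for rank regression and composite quantile regression reduce the problem to a low-dimensional one. They rely on an oracle property (Zou and Yuan, 2008; Wang et al., 2020) or on debiasing under strong sparsity (Zhao, Kolar and Liu, 2014). They do not apply to dense or weak signals, or when the effective dimension is comparable with $n$.

There is reason to doubt that classical comparisons survive in those settings. When $p/n$ does not vanish, the variance of an $M$-estimator is no longer given by the classical formula (El Karoui et al., 2013; Donoho and Montanari, 2016). Least squares can then beat median regression even under Laplace noise. Exact risk formulas exist for regularized estimators in the proportional regime (Thrampoulidis, Abbasi and Hassibi, 2018), including composite quantile regression with finitely many levels (Zhou, Claeskens and Bradic, 2020). They are systems of equations to be solved for one signal and one noise law at a time.

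We show that for Gaussian covariates the worst-case constant $e_\varphi$ does not depend on the dimension. Efficiency is understood in Pitman's sense, as a ratio of sample sizes. Under any closed convex constraint, about $n/e_\varphi$ observations suffice for rank regression to match least squares on $n$ observations (Theorem~\ref{thm:main}). The exceptions are fits in which least squares interpolates and errors of order $n^{-1/2}$. For the Wilcoxon score, the price is therefore about $16\%$ more data at most, as it is for fixed $p$. Theorem~\ref{thm:path} makes the comparison uniform in the constraint level. Theorem~\ref{thm:nonconvex} extends it to non-convex procedures, such as best subset selection, when $n$ is a large multiple of the effective dimension. Three difficulties have to be overcome.
\begin{enumerate}
\item[(a)] A high-dimensional rank fit has many tied residuals. The score that acts on the data is then a pooled version of $\varphi$, which depends on the noise and on the constraint, and \eqref{eq:eff} does not apply to it. We bound its efficiency by applying \eqref{eq:eff} to an auxiliary noise distribution (Lemma~\ref{lem:pool}).
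\item[(b)] The error may be as small as $n^{-1/2}$ or much larger than the noise level, and the noise need not have a density. We therefore need approximations whose remainders do not involve the noise at all (Lemmas~\ref{lem:order} and~\ref{lem:dist}).
\item[(c)] Without convexity, Gaussian comparison bounds the optimal value from one side only. We obtain the other side by a fixed-point construction (Lemma~\ref{lem:shift}).
\end{enumerate}

Our probabilistic tool is the inequality of Gordon (1988), with the converse under convexity due to Stojnic (2013) and Thrampoulidis, Oymak and Hassibi (2015). Locating an estimator through a concave localized Gaussian width is an idea of Chatterjee (2014). The closest result for least squares is that of Han (2023), who determines its risk under general convex constraints and Gaussian covariates, down to nearly the parametric rate.

Section~\ref{sec:convex} treats convex constraints, and Section~\ref{sec:nonconvex} treats non-convex constraints and penalties. Section~\ref{sec:end} lists what remains open. All proofs are in the supplementary material that follows it.

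We write $|\cdot|$ for the Euclidean norm and $|v|_\Sigma=|\Sigma^{1/2}v|$. The inner product and norm of $L^2(0,1)$ are $\ip\cdot\cdot$ and $\|\cdot\|$. The standard normal distribution function and density are $\Phi$ and $\phi$. The letter $C$ denotes a universal constant that may change between occurrences, while $C_0$ is one fixed, sufficiently large universal constant.

\section{{\large Rank Regression under Convex Constraints}}\label{sec:convex}

Call $\varphi:(0,1)\to\R$ \emph{regular} if it is nondecreasing and locally absolutely continuous, with $\int\varphi=0$ and $\int\varphi^2=1$. For $r\in\R^n$ with order statistics $r_{(1)}\le\dots\le r_{(n)}$ and mean $\bar r$, put
\begin{equation}\label{eq:loss}
D_n(r)=\frac1n\sum_{i=1}^na_n(i)\,r_{(i)},\qquad a_n(i)=n\int_{(i-1)/n}^{i/n}\varphi,\qquad S_n(r)^2=\frac1n\sum_{i=1}^n(r_i-\bar r)^2 .
\end{equation}
Given $N$ observations from \eqref{eq:model} and a set $K\subset\R^p$, we compare
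\begin{equation}\label{eq:est}
\min_{\beta\in K}D_N\big((Y_i-X_i^\top\beta)_{i\le N}\big)\qquad\text{with}\qquad\min_{\beta\in K}S_n\big((Y_i-X_i^\top\beta)_{i\le n}\big).
\end{equation}
The first problem is constrained GRR. The second is constrained least squares with a free intercept, fitted to the first $n$ observations. We say that least squares \emph{interpolates} if it attains the value zero.

Let $\ER(K)$ be the supremum of $|\beta-\beta^*|_\Sigma$ over all solutions of the first problem. Let $\EL(K)$ be the infimum of $|\beta-\beta^*|_\Sigma$ over all solutions of the second. Either is set to $\infty$ if there is no solution. Thus the worst rank solution is compared with the best least squares solution.

\begin{enumerate}[leftmargin=2.4cm]
\item[Example 1] (Wilcoxon score). $\varphi(u)=\sqrt{12}\,(u-1/2)$. Here $D_n(r)\propto\sum_{i<j}|r_i-r_j|$.
\item[Example 2] (Normal score). $\varphi=\Phi^{-1}$.
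\item[Example 3] (Winsorized normal score). $\varphi$ is proportional to $\Phi^{-1}$ on $[\varepsilon,1-\varepsilon]$ and is constant on either side, where $0<\varepsilon<1/2$. Tu et al.\ (2026) recommend such scores under contamination.
\end{enumerate}
The next proposition collects classical facts about \eqref{eq:eff}.

\begin{proposition}\label{prop:values}
Every regular $\varphi$ has $0<e_\varphi\le1$. In Examples 1, 2 and 3, respectively, $e_\varphi=108/125$, $e_\varphi=1$ and $e_\varphi\ge(1-2\varepsilon)^4$.
\end{proposition}

\subsection{Theoretical analysis}

We work under three conditions. Write $\sigma_k=S_k(\epsilon_1,\dots,\epsilon_k)$.

\begin{condition}\label{c:design}
The vectors $X_1,\dots,X_N$ are i.i.d.\ Gaussian with a positive definite covariance matrix $\Sigma$. The noise $(\epsilon_1,\dots,\epsilon_N)$ is an arbitrary fixed vector.
\end{condition}

\begin{condition}\label{c:score}
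The function $\varphi$ is regular, and the scores are given by \eqref{eq:loss}.
\end{condition}

\begin{condition}\label{c:size}
For some $\delta\in(0,1]$ and $x\ge1$,
\[
e_\varphi N\ge(1+2\delta)\,n,\qquad \sigma_N^2\le(1+\delta)\,\sigma_n^2,\qquad n\ge C_0^2x^2/\delta^4 .
\]
\end{condition}

Random noise that is independent of the covariates is covered by conditioning. It may be discrete, dependent or heterogeneous. If it is i.i.d.\ with finite variance, the middle inequality in Condition~\ref{c:size} holds with probability tending to one as $n\to\infty$. None of the conditions restricts $p$, $\beta^*$ or the condition number of $\Sigma$. Monotonicity is natural here, because for a non-monotone score the constant $c_H(f)$ can vanish or be negative.

Define
\begin{equation}\label{eq:floor}
t_*=\frac{C_0\,x\,\sigma_n}{\delta^2\sqrt n}.
\end{equation}

\begin{theorem}\label{thm:main}
Under Conditions \ref{c:design}--\ref{c:size}, let $K\subset\R^p$ be any nonempty closed convex set, which need not contain $\beta^*$. With probability at least $1-C\exp(-x^2/2)$, either least squares interpolates or
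\begin{equation}\label{eq:main}
\ER(K)\le(1+\delta)\max\{\EL(K),\,t_*\}.
\end{equation}
\end{theorem}

The theorem covers unconstrained regression, $\ell_1$ and nuclear norm balls, shape constraints and misspecified linear submodels. It does not require either estimator to be consistent.

\begin{remark}
For fixed $\delta$ and $x$, the floor $t_*$ has the order of the standard error of one coefficient. Some floor is needed, since for $p=1$ neither error concentrates. It is inactive whenever $\sqrt n\,\EL/\sigma_n\to\infty$, however slowly. Interpolation is excluded because the solution set can then be very large. Han (2023) imposes a non-degeneracy condition for the same reason.
\end{remark}

\begin{proposition}[Optimality of the Constant]\label{prop:sharp}
Let $\varphi$ be regular and Lipschitz, as in Examples 1 and 3. Theorem~\ref{thm:main} becomes false, whatever the constants $C_0$ and $C$, if $e_\varphi$ in Condition~\ref{c:size} is replaced by any $e'\in(e_\varphi,1]$.
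\end{proposition}

For such scores, then, the worst case over all dimensions and all convex constraints equals the classical worst case.

In practice the constraint level is chosen from the data. The next result permits this, at the cost of taking $x$ of order $\sqrt{\log n}$.

\begin{theorem}[Regularization Paths]\label{thm:path}
Under Conditions \ref{c:design}--\ref{c:size}, suppose $\sigma_n>0$, and let $(K_\rho)_{\rho\in\R}$ be an increasing family of closed convex sets. With probability at least $1-Cn^2\exp(-x^2/2)$,
\[
\ER(K_\rho)\le(1+\delta)^2\max\{\EL(K_\rho),\,t_*\}
\]
simultaneously for all $\rho$ at which least squares does not interpolate and $\EL(K_\rho)\le\sigma_n\exp(\sqrt n)$.
\end{theorem}

\begin{remark}[The Rank Lasso]
Let $K_\rho$ be the $\ell_1$ ball of radius $\rho$. A Lasso fit with a positive tuning parameter solves the least squares problem in \eqref{eq:est}, with $\rho$ equal to its own $\ell_1$ norm. It does not interpolate unless the responses are constant. Theorem~\ref{thm:path} therefore applies however the Lasso is tuned, even by an oracle who knows $\beta^*$. The Wilcoxon fit at the same radius, which is the constrained form of the rank Lasso of Wang et al.\ (2020), matches it with $(1+2\delta)\,125n/108$ observations. The same reasoning applies to any norm penalty.
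\end{remark}

\subsection{Consequences for composite quantile regression}

Tu et al.\ (2026) relate GRR to weighted composite quantile regression. With the scores in \eqref{eq:loss} and a continuum of quantile levels, the relation is an identity. For the check loss $\ell_\tau(z)=z\{\tau-\mathbb I(z\le0)\}$,
\[
D_n(r)=\int_0^1\Big\{\min_{b\in\R}\frac1n\sum_{i=1}^n\ell_\tau(r_i-b)\Big\}\varphi'(\tau)\,d\tau .
\]
Indeed, the inner minimum is the integral of $u\mapsto\tau-\mathbb I(u\le\tau)$ against the empirical quantile function of $r$, and $\int\{\tau-\mathbb I(u\le\tau)\}\varphi'(\tau)\,d\tau=\varphi(u)$. Our results thus apply to composite quantile regression with weight density $\varphi'$. Equal weights, the limiting case of Zou and Yuan (2008), have the constant $108/125$.

\section{{\large Non-Convex Constraints and Penalties}}\label{sec:nonconvex}

Let $\pen:\R^p\to[0,\infty]$ be lower semicontinuous and not identically infinite. We now compare
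\begin{equation}\label{eq:pen}
\min_\beta\ \sqrt N D_N\big((Y_i-X_i^\top\beta)_{i\le N}\big)+\pen(\beta)\quad\text{with}\quad\min_\beta\ \sqrt n\,S_n\big((Y_i-X_i^\top\beta)_{i\le n}\big)+\pen(\beta).
\end{equation}
The second problem is penalized least squares in the square-root form of Belloni, Chernozhukov and Wang (2011). Both problems use the same penalty. Taking $\pen$ to be zero on a closed set and infinite elsewhere recovers \eqref{eq:est}. Define $\ER(\pen)$ and $\EL(\pen)$ as before, using global minimizers.

The effective dimension $d$ is defined by
\[
\sqrt d=\E\sup\Big\{\frac{|g^\top\Sigma^{1/2}(\beta-\beta^*)|}{|\beta-\beta^*|_\Sigma}:\ \pen(\beta)<\infty,\ \beta\ne\beta^*\Big\},\qquad g\sim\mathcal N(0,I_p),
\]
with $d=0$ if there is no such $\beta$.

\begin{condition}\label{c:width}
The function $\varphi\circ\Phi$ is $B$-Lipschitz for some $B\ge1$, and $n\ge C_0^2B^2(\sqrt d+x)^2/\delta^4$.
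\end{condition}

All three examples meet the Lipschitz requirement. One may take $B=\sqrt{6/\pi}$ for the Wilcoxon score and $B=1$ for the normal score.

\begin{theorem}\label{thm:nonconvex}
Under Conditions \ref{c:design}--\ref{c:width}, with probability at least $1-C\delta^{-1}(\log n)\exp(-x^2/2)$,
\[
\ER(\pen)\le(1+\delta)\max\{\EL(\pen),\,t_*\}.
\]
\end{theorem}

\begin{remark}
Since $d\le p$, every such penalty is allowed when $p/n$ is small enough. If $\pen$ is infinite outside the $s$-sparse vectors, the relevant directions lie in $\binom ps$ subspaces of dimension at most $s+1$. Then $d\le Cs\log(2p/s)$ for all $\Sigma$ and $\beta^*$. This covers best subset selection, as well as $\ell_0$ and folded concave penalties with a cap on the model size. For $p_1\times p_2$ matrices of rank at most $k$, with $\beta^*$ among them and $\Sigma=I$, we have $d\le Ck(p_1+p_2)$. In none of these cases must either estimator select the correct model.
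\end{remark}

\section{{\large Concluding Remarks}}\label{sec:end}

For Gaussian covariates and regular scores, the classical worst-case efficiency of rank regression holds in every dimension and under every convex constraint, apart from the two exceptions in Theorem~\ref{thm:main}. Three questions remain open. First, our proofs use Gaussianity in an essential way, and we make no claim for other designs. Second, we do not know whether the bound on $d$ in Condition~\ref{c:width} can be removed. Third, non-monotone scores have no distribution-free guarantee of this kind, but they might have one over restricted classes of noise laws.

\appendix
\bigskip
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{{\large Preliminaries}}

Put $v=\Sigma^{1/2}(\beta-\beta^*)$. Both losses are unchanged when a constant is added to all residuals. We may therefore write the residual vector as $\epsilon-Zv$, where $Z$ has independent standard normal entries. The error is $|v|$. The vectors $g$ and $h$ and the scalar $\zeta$ are independent and standard normal. An event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $C\exp(-x^2/2)$. Generic constants $C$ do not depend on $C_0$.

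We use Gaussian concentration freely: an $\ell$-Lipschitz function of a standard normal vector has variance at most $\ell^2$, and exceeds its mean by more than $x\ell$ with probability at most $\exp(-x^2/2)$. We also use the following result.

\medskip\noindent\textbf{Gaussian min--max theorem} (Gordon, 1988; Thrampoulidis, Oymak and Hassibi, 2015). \emph{Let $\mathcal S,\mathcal U$ be compact and let $\xi$ be continuous on $\mathcal S\times\mathcal U$. Put}
\[
{\rm PO}=\min_{v\in\mathcal S}\max_{u\in\mathcal U}\{\xi(v,u)-u^\top Zv\},\qquad{\rm AO}=\min_{v\in\mathcal S}\max_{u\in\mathcal U}\{\xi(v,u)+|v|\,h^\top u-|u|\,g^\top v\}.
\]
\emph{Then $\Prob({\rm PO}<c)\le2\Prob({\rm AO}\le c)$ for all $c$. If both sets are convex and $\xi$ is convex--concave, then also $\Prob({\rm PO}>c)\le2\Prob({\rm AO}\ge c)$.}

\medskip
Let $\M$ be the closed convex cone of nondecreasing functions in $L^2(0,1)$. Write $Q_W$ for the quantile function of a random variable $W$, and $\hat Q_r$ for the empirical quantile function of $r\in\R^n$. We use these standard facts.
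\begin{itemize}
\item $D_n(r)=\ip\varphi{\hat Q_r}$ and $\|\hat Q_r-\hat Q_{r'}\|\le|r-r'|/\sqrt n$. The function $\sqrt nD_n$ is convex and $1$-Lipschitz.
\item $\E(WW')\le\ip{Q_W}{Q_{W'}}$ (the rearrangement inequality).
\item The map $W\mapsto\ip\varphi{Q_W}$ is convex, $1$-Lipschitz in $L^2$ and monotone for the convex order.
\item If $\chi,q\in\M$ and $\int\chi=0$, then $\ip\chi q=\int M_\chi\,dq$, where $M_\chi(u)=\int_u^1\chi$. As $M_\varphi>0$ on $(0,1)$, we have $\ip\varphi q\ge0$, with equality only for constant $q$.
\end{itemize}

\section{{\large The Rank Loss under Gaussian Perturbation}}

In this section $n\ge2$ and $\epsilon\in\R^n$ are arbitrary. The results will be applied to both sample sizes. We may assume $\bar\epsilon=0$. Let $\iota$ be uniform on $\{1,\dots,n\}$ and independent of everything else, and put
\[
y_t=\epsilon_\iota+t\zeta,\qquad Q_t=Q_{y_t},\qquad s_n(t)=\|Q_t\|=\sqrt{\sigma_n^2+t^2},\qquad L(\epsilon,t)=\ip\varphi{Q_t}.
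\]
For $t>0$, let $F_t$ and $f_t$ be the distribution function and density of $y_t$. Then $Q_t$ is a smooth bijection from $(0,1)$ onto $\R$ with a positive derivative.

\begin{lemma}\label{lem:growth}
If $0\le t\le t'$, then $L(\epsilon,t')-L(\epsilon,t)\ge\sqrt{e_\varphi}\,\{s_n(t')-s_n(t)\}$.
\end{lemma}

\begin{proof}
For $t>0$, Gaussian integration by parts gives $\E[\varphi\{F_t(y_t)\}\zeta]=t\,c_H(f_t)$. For unbounded $\varphi$ this follows by truncation and monotone convergence. By the rearrangement inequality and \eqref{eq:eff},
\[
L(\epsilon,t')\ge\E[\varphi\{F_t(y_t)\}y_{t'}]=L(\epsilon,t)+(t'-t)\,t\,c_H(f_t)\ge L(\epsilon,t)+(t'-t)\sqrt{e_\varphi}\,s_n'(t).
\]
So the Lipschitz function $L(\epsilon,\cdot)$ has derivative at least $\sqrt{e_\varphi}\,s_n'$ almost everywhere.
\end{proof}

The next lemma is the main step. In it, $q$ plays the role of the quantile function of the fitted residuals, and its flat pieces represent ties. The function $\psi$ is the pooled score.

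\begin{lemma}\label{lem:pool}
Let $t>0$ and $0<\omega<s_n(t)$. There are $\mu>0$ and a nondecreasing $1$-Lipschitz function $T$ such that $\psi=T\circ Q_t$ and $q=Q_t-\psi$ satisfy $\|\psi\|=\omega$ and
\begin{equation}\label{eq:kkt}
\ip\psi k\le\mu\ip\varphi k\quad\text{for all }k\in\M,\qquad\ip\psi q=\mu\ip\varphi q .
\end{equation}
Moreover,
\begin{equation}\label{eq:pool}
\E T'(y_t)\ge\sqrt{e_\varphi}\ \omega/s_n(t).
\end{equation}
\end{lemma}

\begin{proof}
Write $Q=Q_t$. For $\mu\ge0$, let $q$ be the projection of $Q-\mu\varphi$ onto $\M$, and let $\psi=Q-q$. Then \eqref{eq:kkt} is the usual characterization of a projection onto a cone. Taking $k=\pm1$ shows that $\psi$ and $q$ have mean zero.

\emph{Choice of $\mu$.} The norm $\|\psi\|$ is continuous in $\mu$ and vanishes at $\mu=0$. By \eqref{eq:kkt}, $\|q\|^2+\mu\ip\varphi q=\ip Qq$. Hence $\|q\|\le\|Q\|$, and $\ip\varphi q\to0$ as $\mu\to\infty$. Every weak limit point of $q$ lies in $\M$, has mean zero and is orthogonal to $\varphi$, so it is zero. Thus $\|q\|^2\le\ip Qq\to0$ and $\|\psi\|\to s_n(t)$. Fix $\mu>0$ with $\|\psi\|=\omega$.

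\emph{Structure of $q$.} The projection of a function onto $\M$ is the derivative of the greatest convex minorant of its primitive (see, e.g., Natile and Savar\'e, 2009). Here the primitive is continuously differentiable on $(0,1)$. So $q$ is continuous, equals $Q-\mu\varphi$ on the relatively closed set $\mathcal O$ where the minorant touches the primitive, and is locally constant off $\mathcal O$.

Let $u<u'$. If $[u,u']$ misses $\mathcal O$, then $q(u)=q(u')$. Otherwise let $u_1$ and $u_2$ be its first and last points in $\mathcal O$. Then
\[
0\le q(u')-q(u)=q(u_2)-q(u_1)\le Q(u_2)-Q(u_1)\le Q(u')-Q(u).
\]
Hence $q$ is locally absolutely continuous, and $\psi=T\circ Q$ with $T$ nondecreasing and $1$-Lipschitz.

\emph{An auxiliary noise law.} For $\eta>0$ put $\tilde Q=q+\mu\varphi+\eta Q$. This function is square-integrable and locally absolutely continuous, and $\tilde Q'$ is locally bounded away from zero. It is therefore the quantile function of a density $\tilde f$ with $\tilde f\circ\tilde Q=1/\tilde Q'$ almost everywhere. We claim that
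\[
T'\circ Q=1-q'/Q'\ge\mu\varphi'/\tilde Q'\quad\text{almost everywhere}.
\]
Off $\mathcal O$, the left side is one and the right side is at most one. Almost everywhere on $\mathcal O$ we have $q'=Q'-\mu\varphi'$, so the left side is $\mu\varphi'/Q'$ while $\tilde Q'=(1+\eta)Q'$. This proves the claim. Integrating it and applying \eqref{eq:eff} to $\tilde f$ gives
\[
\E T'(y_t)\ge\mu\,c_H(\tilde f)\ge\mu\sqrt{e_\varphi}/\|\tilde Q\|.
\]

Put $H=\|q\|^2+2\mu\ip\varphi q\ge0$. As $\eta\to0$, $\|\tilde Q\|^2\to H+\mu^2$. The equality in \eqref{eq:kkt} gives $s_n(t)^2=\|q+\psi\|^2=H+\omega^2$. The inequality in \eqref{eq:kkt}, with $k=\psi$, gives $\omega\le\mu$. Therefore
\[
\{\E T'(y_t)\}^2\ge e_\varphi\frac{\mu^2}{H+\mu^2}\ge e_\varphi\frac{\omega^2}{H+\omega^2}=e_\varphi\frac{\omega^2}{s_n(t)^2}.\qedhere
\]
\end{proof}

We next pass from quantile functions to finite samples.

\begin{lemma}\label{lem:order}
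\emph{(a)} Every square-integrable random vector $r$ satisfies $\E D_n(r)\le\ip\varphi{Q_{r_\iota}}$.

\noindent\emph{(b)} For $t>0$ and $\psi\in\M$, we have $\E\ip\psi{\hat Q_{\epsilon+th}}\ge\ip\psi{Q_t}-Ct\|\psi\|/\sqrt n$.

\noindent In particular, $0\le L(\epsilon,t)-\E D_n(\epsilon+th)\le Ct/\sqrt n$.
\end{lemma}

\begin{proof}
(a) Let $U$ be uniform on $(0,1)$ and independent of $r$. Then $\hat Q_r(U)$ has the law of $r_\iota$, and $\E D_n(r)=\E\{\varphi(U)\hat Q_r(U)\}$. Apply the rearrangement inequality.

(b) Write $r=\epsilon+th$ and $\Gamma(u)=\int_u^1(Q_t-\E\hat Q_r)$, so that $\Gamma(0)=\Gamma(1)=0$. We show that
\begin{equation}\label{eq:gamma}
n\Gamma(u)\le Ct\,\gamma(u),\qquad\gamma(u)=\min\{1,nu,n(1-u)\}^{3/4}.
\end{equation}
This suffices. For bounded $\psi\in\M$ it gives
\[
\ip\psi{Q_t-\E\hat Q_r}=\int\Gamma\,d\psi\le\frac{Ct}n\int\gamma\,d\psi\le\frac{Ct}n\|\gamma'\|\,\|\psi\|,
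\]
and $\|\gamma'\|=\frac32\sqrt n$. The general case follows by truncation.

Fix $u$, and put $k=n(1-u)$, $z_0=Q_t(u)$ and $W(z)=\#\{i:r_i>z\}$. The convex function $H(z)=kz+\sum_i(r_i-z)_+$ has derivative $k-W(z)$ and minimum $n\int_u^1\hat Q_r$. Also $\E H(z_0)=n\int_u^1Q_t$. Hence
\[
n\Gamma(u)=\int_{z_0}^\infty\E\{W(z)-k\}_+\,dz+\int_{-\infty}^{z_0}\E\{k-W(z)\}_+\,dz\le\int_\R\E(|\xi|-b)_+\,dz,
\]
where $\xi=W(z)-\E W(z)$ and $b=n|F_t(z)-u|$.

Let $V=V(z)$ be the variance of $\xi$. As $\xi$ is a sum of independent centered Bernoulli variables,
\[
\E|\xi|\le\min(2V,\sqrt V),\qquad\E\xi^4\le3V^2+V.
\]
The success probabilities are all monotone in $z$, so $|V-V(z_0)|\le b$. The bound $\Phi(1-\Phi)\le C\phi$ gives $V\le Ct\,nf_t(z)$.

Put $b_0=1+\sqrt{V(z_0)}$. If $b\le b_0$, then $V(z_0)\le V+b_0$, which implies $b_0\le4\max(1,\sqrt V)$. Thus $\E|\xi|\le8V/b_0$. If $b>b_0$, then
\[
\E(|\xi|-b)_+\le\E\xi^4/b^3\le V(3b_0^2+3b)/b^3\le6Vb_0/b^2.
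\]
On each side of $z_0$ we have $|db|=nf_t(z)\,dz$. Therefore
\[
n\Gamma(u)\le Ct\int_0^\infty\min(1/b_0,\,b_0/b^2)\,db\le Ct .
\]

It remains to improve this near the endpoints. Suppose $k<1$. Then $\Prob(\max_ir_i>z_0)\ge1-\exp(-k)\ge k/2$. Since $\max_ir_i$ is $t$-Lipschitz in $h$, concentration yields
\[
Q_t(u)-\E\hat Q_r(u)=z_0-\E\max_ir_i\le t\sqrt{2\log(2/k)}.
\]
Integrating gives $n\Gamma(u)\le t\int_0^k\sqrt{2\log(2/k')}\,dk'\le Ctk^{3/4}$. The case $nu<1$ is symmetric, and \eqref{eq:gamma} follows.
\end{proof}

For either loss, $D_n$ or $S_n$, and for $m\ge0$, let $\CC_m\subset\R^n$ be the set on which the loss is at most $m$. It is the sum of the line of constant vectors and a compact convex subset of $\mathbf 1^\perp$. Define
\[
\Delta_m(t)=\E\dist(\epsilon+th,\CC_m).
\]

\begin{lemma}\label{lem:dist}
Let $t>0$ and $0<\omega<s_n(t)$. For each of the two losses there are $m\ge0$ and $\Theta$ such that
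\[
\Delta_m(t)\le\sqrt n\,\omega+Ct,\qquad\Delta_m(t')\ge\sqrt n\,\{\omega+\Theta(t'-t)\}-Ct'\quad\text{for all }t'>0 .
\]
Here $\Theta=s_n'(t)$ for the loss $S_n$, and $\Theta\ge\sqrt{e_\varphi}\,s_n'(t)$ for the loss $D_n$.
\end{lemma}

\begin{proof}
For $S_n$ we have $\dist(r,\CC_m)=\sqrt n\,\{S_n(r)-m\}_+$. The variable $\sqrt nS_n(\epsilon+t'h)$ has variance at most $t'^2$ and second moment $ns_n(t')^2-t'^2$. Its $L^1$ distance from $\sqrt n\,s_n(t')$ is therefore at most $2t'$. Take $m=s_n(t)-\omega$ and use the convexity of $s_n$.

For $D_n$, take $\mu,T,\psi,q$ from Lemma~\ref{lem:pool}. Put $m=\ip\varphi q$ and $\Theta=t\,\E T'(y_t)/\omega$. The bound on $\Theta$ is \eqref{eq:pool}.

\emph{Lower bound.} If $r\in\CC_m$, then $\ip\psi{\hat Q_r}\le\mu m$ by \eqref{eq:kkt}. Hence every $y\in\R^n$ satisfies
\[
\dist(y,\CC_m)/\sqrt n\ge\inf_{r\in\CC_m}\|\hat Q_y-\hat Q_r\|\ge(\ip\psi{\hat Q_y}-\mu m)/\omega .
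\]
The rearrangement inequality, Gaussian integration by parts and \eqref{eq:kkt} give
\[
\ip\psi{Q_{t'}}\ge\E\{T(y_t)y_{t'}\}=\ip\psi{Q_t}+(t'-t)\,t\,\E T'(y_t)=\omega^2+\mu m+\omega\Theta(t'-t).
\]
Take $y=\epsilon+t'h$ and apply Lemma~\ref{lem:order}(b).

\emph{Upper bound.} Let $y=\epsilon+th$ and $r=y-T(y)$, with $T$ applied to each coordinate. Then $r_\iota$ has quantile function $q$. By Lemma~\ref{lem:order}(a), the random level $\hat m=D_n(r)$ satisfies $\E\hat m\le m$.

The function $\Lambda(m')=\Delta_{m'}(t)$ is convex, continuous and nonincreasing on $[0,\infty)$, and it tends to zero. We claim that
\[
\Prob\{\Lambda(\hat m)>\sqrt n\,\omega+2zt\}\le2\exp(-z^2/2)\qquad(z>0).
\]
If the event is nonempty, there is $m_z$ with $\Lambda(m_z)=\sqrt n\,\omega+2zt$. On the event, $\hat m<m_z$, so $\dist(y,\CC_{m_z})\le|T(y)|$. Both sides are $t$-Lipschitz in $h$. The left side has mean $\sqrt n\,\omega+2zt$, and the right side has mean at most $\sqrt n\,\omega$. Concentration proves the claim. By Jensen's inequality and integration over $z$,
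\[
\Lambda(m)\le\Lambda(\E\hat m)\le\E\Lambda(\hat m)\le\sqrt n\,\omega+Ct.\qedhere
\]
\end{proof}

\section{{\large Proofs for Section \ref{sec:convex}}}\label{sec:proofconvex}

\subsection{Locating a sublevel set}

Let $\V\subset\R^p$ be closed and convex. For radii $t>0$ at which $\V$ meets the ball $\{|v|\le t\}$, put
\[
w_g(t)=\max\{g^\top v:v\in\V,\ |v|\le t\},\qquad w(t)=\E w_g(t)\ge0 .
\]
Both functions are concave and nondecreasing in $t$, and $w_g(t)$ is $t$-Lipschitz in $g$.

\begin{lemma}\label{lem:gordon}
Let $t,t'$ be such radii. For either loss and any $m\ge0$, put $\mathcal F=\{v\in\V:\epsilon-Zv\in\CC_m\}$.
\begin{enumerate}
\item[(a)] If $\Delta_m(t)\le w(t)-2xt$, then w.h.p.\ $\mathcal F$ contains a point with $|v|\le t$.
\item[(b)] If $\Delta_m(t')\ge w(t')+3xt'$, then w.h.p.\ $\mathcal F$ contains no point with $|v|=t'$.
\item[(c)] If both hypotheses hold and $t'<t$, then w.h.p.\ $\mathcal F$ contains no point with $|v|\le t'$.
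\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal U$ be the unit ball of $\mathbf 1^\perp$. The support function $c(u)=\sup_{r\in\CC_m}u^\top r$ is finite and continuous on $\mathcal U$. The function
\[
\varrho(y)=\max\{u^\top y-c(u):u\in\mathcal U,\ |u|=1\}
\]
is convex, and its positive part is $\dist(y,\CC_m)$. In the min--max theorem take $\xi(v,u)=u^\top\epsilon-c(u)$. By homogeneity in $u$,
\[
{\rm PO}=\min_{v\in\mathcal S}\dist(\epsilon-Zv,\CC_m),\qquad{\rm AO}=\min_{v\in\mathcal S}\{\varrho(\epsilon+|v|h)-g^\top v\}_+ .
\]

(a) Take $\mathcal S=\V\cap\{|v|\le t\}$. W.h.p., $\dist(\epsilon+th,\CC_m)\le\Delta_m(t)+xt\le w_g(t)$. Also $\dist(\epsilon,\CC_m)\le\Delta_m(t)$ by Jensen's inequality. By convexity, $\varrho(\epsilon+\tau h)\le w_g(t)$ for all $\tau\in[0,t]$. Evaluating at the point that attains $w_g(t)$ gives ${\rm AO}=0$. The second part of the min--max theorem, with a threshold decreasing to zero, shows that ${\rm PO}=0$ w.h.p.

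(b) Put $k(\tau)=\varrho(\epsilon+\tau h)-w_g(\tau)$. W.h.p., $\dist(\epsilon+t'h,\CC_m)\ge w(t')+2xt'>0$ and $w_g(t')\le w(t')+xt'$. Then $k(t')\ge xt'$. Take $\mathcal S=\V\cap\{|v|=t'\}$, which we may assume nonempty. We get ${\rm AO}\ge xt'$ w.h.p., and the first part of the theorem gives ${\rm PO}>0$ w.h.p.

(c) The function $k$ is convex, and w.h.p.\ $k(t)\le0<xt'\le k(t')$. Hence $k(\tau)\ge xt'$ at every $\tau\le t'$ where it is defined. Argue as in (b) with $\mathcal S=\V\cap\{|v|\le t'\}$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:path}}

From now on, the loss $S_n$ uses the first $n$ observations, while $D_N$ and $L$ use all $N$. Put $A(t)=\sqrt n\,s_n(t)$. Then $A'$ is nondecreasing and $A'(t)/t$ is nonincreasing. Condition~\ref{c:size} gives, for $t>0$,
\begin{equation}\label{eq:slack}
\sqrt{e_\varphi N}\,s_N'(t)\ge(1+\delta/5)A'(t),\qquad A(t)\le\sqrt N\,s_N(t),\qquad\delta^2A'(t)\ge C_0x/2\ \text{ if }t\ge t_*.
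\end{equation}
The first inequality uses $(1+2\delta)/(1+\delta)\ge(1+\delta/5)^2$. The second uses $n\le N$ and $n\sigma_n^2\le N\sigma_N^2$. The third uses $A'(t)\ge\sqrt{n/2}\,\min(1,t/\sigma_n)$.

In this subsection we reset $\EL$ to $\infty$ when least squares interpolates. We index both errors by the set $\V=\Sigma^{1/2}(K-\beta^*)$.

\begin{lemma}\label{lem:dich}
Let $t\ge t_*$ be positive, and put $t_j=(1+j\delta/2)t$ for $j=0,1,2$. Let $\V^-\subset\V^+$ be closed convex sets that meet $\{|v|\le t\}$. Suppose that their widths $w$ and $w^+$ satisfy $w^+(t_j)\le w(t_j)+t$ for each $j$. Then at least one of the following is true:
\begin{enumerate}
\item[(I)] w.h.p., $\EL(\V)>t$ for all closed convex $\V$ with $\V^-\subset\V\subset\V^+$;
\item[(II)] w.h.p., $\ER(\V)\le(1+\delta)t$ for all such $\V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $C_1$ be the constant of Lemma~\ref{lem:dist} plus two. Put
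\[
\Omega=w(t_1)-C_1xt_1,\qquad\ell=A'(t_1)\,\delta t/2 .
\]
By \eqref{eq:slack}, $\delta\ell\ge C_0xt/4$. For large $C_0$, the quantity $\delta\ell/10$ therefore absorbs every term of order $xt$ below.

\emph{Case 0: $\Omega\ge A(t_1)$.} For the loss $S_n$ we have $\Delta_0(t_1)\le A(t_1)\le w(t_1)-2xt_1$. By Lemma~\ref{lem:gordon}(a), w.h.p.\ least squares interpolates on $\V^-$, and hence on every larger set. So (I) holds. In the remaining cases we assume $\Omega<A(t_1)$, and thus $\Omega<\sqrt Ns_N(t_1)$.

\emph{Case 1: $w(t_1)-w(t_0)\ge(1+\delta/10)\ell$.} Since $w(t_0)\ge0$, we have $\Omega>0$. Apply Lemma~\ref{lem:dist} to $S_n$ at radius $t_1$, with $\omega=\Omega/\sqrt n$. This gives $m$ such that $\Delta_m(t_1)\le w(t_1)-2xt_1$ and
\[
\Delta_m(t_0)\ge\Omega-\ell-Ct\ge w(t_0)+\delta\ell/10-Cxt\ge w^+(t_0)+3xt_0 .
\]
Apply Lemma~\ref{lem:gordon}(a) to $\V^-$ and Lemma~\ref{lem:gordon}(c) to $\V^+$. W.h.p.\ some point of $\V^-$ has loss at most $m$, while no point of $\V^+$ with $|v|\le t$ does. So (I) holds.

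\emph{Case 2: $w(t_1)-w(t_0)<(1+\delta/10)\ell$.} By concavity, $w(t_2)-w(t_1)<(1+\delta/10)\ell$. We find a level $m$ for the loss $D_N$ with two properties. First, w.h.p.\ some $v\in\V^-$ with $|v|\le t_1$ has loss at most $m$. Second,
\begin{equation}\label{eq:far}
\Delta_m(t_2)\ge\Omega+(1+\delta/5)\ell-Cxt .
\end{equation}

If $\Omega>0$, apply Lemma~\ref{lem:dist} to $D_N$ at radius $t_1$, with $\omega=\Omega/\sqrt N$. The first property follows from Lemma~\ref{lem:gordon}(a), and the second from \eqref{eq:slack}.

If $\Omega\le0$, take $m=L(\epsilon,t_1)+xt_1/\sqrt N$ and fix any $v\in\V^-$ with $|v|\le t_1$. Its expected loss is at most $L(\epsilon,|v|)\le L(\epsilon,t_1)$, so concentration gives the first property. As $\sqrt ND_N$ is $1$-Lipschitz, $\Delta_m(t_2)\ge\sqrt N\{\E D_N(\epsilon+t_2h)-m\}$. By Lemmas~\ref{lem:growth} and~\ref{lem:order} and by \eqref{eq:slack}, this is at least $(1+\delta/5)\ell-Cxt$, which implies \eqref{eq:far}.

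Now \eqref{eq:far} yields $\Delta_m(t_2)\ge w(t_2)+\delta\ell/10-Cxt\ge w^+(t_2)+3xt_2$. By Lemma~\ref{lem:gordon}(b), w.h.p.\ the convex set $\{v\in\V^+:D_N(\epsilon-Zv)\le m\}$ misses the sphere of radius $t_2$. It contains a point of $\V^-$ inside that sphere, so it lies entirely inside. For each intermediate $\V$, rank solutions therefore exist and have norm less than $t_2$. So (II) holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\pi=C\exp(-x^2/2)$ be the failure probability in Lemma~\ref{lem:dich}, and take $\V^-=\V^+=\V$. For every $t>t_*$,
\begin{equation}\label{eq:either}
\Prob(\EL\le t)\le\pi\qquad\text{or}\qquad\Prob\{\ER>(1+\delta)t\}\le\pi .
\end{equation}
If $\V$ misses the ball of radius $t$, the first statement holds trivially.

Let $t^\circ=\inf\{t>t_*:\Prob(\EL\le t)>\pi\}\in[t_*,\infty]$. The second statement in \eqref{eq:either} holds for all $t>t^\circ$, and so also at $t^\circ$. If $t^\circ>t_*$, then $\Prob(\EL<t^\circ)\le\pi$. Hence \eqref{eq:main} holds with probability at least $1-2\pi$.
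\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:path}]
Fix $t\ge t_*$. Consider those $\rho$ for which $\V_\rho=\Sigma^{1/2}(K_\rho-\beta^*)$ meets the ball of radius $t$, and let $w_\rho$ be the corresponding width. The values of $\rho$ that fall under Case~0 above form a half-line, possibly empty. By a monotone limit, w.h.p.\ least squares interpolates for all of them.

For the other values, concavity gives
\[
0\le w_\rho(t_j)\le2w_\rho(t_1)\le2A(t_1)+2C_1xt_1\le Cnt,
\]
because $\sigma_n\le\sqrt n\,t$ and $x\le\sqrt n$. Group them by the integer part of $\sum_jw_\rho(t_j)/t$. Each term is nondecreasing in $\rho$, so this produces at most $Cn$ intervals. On each interval, every $w_\rho(t_j)$ varies by at most $t$.

Exhaust one such interval by an increasing sequence of compact subintervals. Lemma~\ref{lem:dich} applies to each of them, with $\V^\pm$ the sets at its endpoints. One of its alternatives holds along a subsequence, and hence, by a monotone limit, for all $\rho$ in the interval. So with probability at least $1-Cn\exp(-x^2/2)$,
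\[
\EL(\V_\rho)\le t\ \Longrightarrow\ \ER(\V_\rho)\le(1+\delta)t\qquad\text{for all }\rho .
\]
Finally, take a union bound over the radii $t=(1+\delta)^kt_*\le2\sigma_n\exp(\sqrt n)$, $k\ge0$. There are at most $C\sqrt n/\delta\le Cn$ of them.
\end{proof}

\subsection{Proofs of Propositions \ref{prop:values} and \ref{prop:sharp}}

For a density $f$ with finite variance and quantile function $Q$, put $J=f\circ Q$. Then $c_H(f)=\int\varphi'J$, and $Q'=1/J$ almost everywhere.

\begin{proof}[Proof of Proposition \ref{prop:values}]
We argue in the manner of Gastwirth and Wolff (1968). If $\chi\in\M$ has mean zero and norm one, the Cauchy--Schwarz inequality gives
\[
\Big(\int\sqrt{\varphi'M_\chi}\Big)^2\le c_H(f)\int M_\chi/J\le c_H(f)\ip\chi Q\le c_H(f)\sqrt{\Var(f)} .
\]
The choice $\chi=\varphi$ shows that $e_\varphi>0$. The choice $\chi=\Phi^{-1}$, for which $M_\chi=\phi\circ\Phi^{-1}$, gives the lower bounds in Examples 2 and 3. For $f=\phi$ we have $c_H=\ip{\Phi^{-1}}\varphi\le1$, so $e_\varphi\le1$. Example 1 is the result of Hodges and Lehmann (1956) that $12\Var(f)(\int f^2)^2$ has minimum $108/125$.
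\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Choose $f$ with $\Var(f)c_H(f)^2<e'$. We first make it smooth. We have
\[
\Var(f)\ge\iint\frac{\min(u,u')-uu'}{J(u)J(u')}\,du\,du',
\]
with equality when $Q$ is locally absolutely continuous. Write $J(u)=u(1-u)k(u)$ and clip $k$ to $[\eta,1/\eta]$. The new $J$ is at most $J+u(1-u)$, and its reciprocal is at most $1/J+1/\{u(1-u)\}$. By dominated convergence, both $\int\varphi'J$ and the double integral converge as $\eta\to0$. The same holds when the clipped $k$ is approximated almost everywhere by smooth functions on $[0,1]$ with the same bounds. We may therefore assume that $f$ is positive and bounded, with $f'/f$ and $(\log f)''$ bounded.

Take i.i.d.\ noise from $f$, $K=\R^p$ and $N=\lceil(1+2\delta)n/e'\rceil$. Let $n\to\infty$ with $p$ fixed. For such $f$ and $\varphi$, a rank solution satisfies $\sqrt N(\hat\beta-\beta^*)\to\mathcal N(0,c_H^{-2}\Sigma^{-1})$ in law (Jaeckel, 1972; Tu et al., 2026, Theorem 2). Hence, in law,
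\[
n|\hat\beta-\beta^*|_\Sigma^2\to\frac{e'}{(1+2\delta)c_H^2}\,\chi_p^2,\qquad n\EL^2\to\Var(f)\,\chi_p^2 .
\]
The limit of $nt_*^2$ does not depend on $p$. Choose $\delta$ so small that $e'>(1+2\delta)(1+\delta)^2\Var(f)c_H^2$, and choose $x$ with $C\exp(-x^2/2)<1/2$. For large $p$, the inequality \eqref{eq:main} then fails with limiting probability close to one.
\end{proof}

\section{{\large Proof of Theorem \ref{thm:nonconvex}}}

The following lemma replaces the second half of the min--max theorem.

\begin{lemma}\label{lem:shift}
Suppose that $\varphi\circ\Phi$ is $B$-Lipschitz. For $\epsilon\in\R^N$ and $t,\lambda>0$, there is $b\in\R^N$ with $|b|\le\sqrt N$ such that
\[
L(\epsilon-zb,t)\le L(\epsilon,t+B\lambda)-z\qquad\text{for all }z\le\lambda .
\]
\end{lemma}

\begin{proof}
For $|b|\le\sqrt N$, let $F_b$ be the distribution function of $y=\epsilon_\iota-\lambda b_\iota+t\zeta$, and put $\chi_b=\varphi\circ F_b$. Since $\phi\circ\Phi^{-1}$ is concave, Jensen's inequality gives $tF_b'\le\phi\circ\Phi^{-1}\circ F_b$, a bound familiar from Bakry and Ledoux (1996). So $\Phi^{-1}\circ F_b$ is $(1/t)$-Lipschitz, and $\chi_b$ is $(B/t)$-Lipschitz.

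The map $b\mapsto(\E\chi_b(\epsilon_i-\lambda b_i+t\zeta))_{i\le N}$ is continuous by dominated convergence. It sends the ball $\{|b|\le\sqrt N\}$ into itself, because $\E\chi_b(y)^2=1$. Let $b$ be a fixed point, which exists by Brouwer's theorem.

The variable $W=y+\lambda\chi_b(y)$ has quantile function $Q_y+\lambda\varphi$. Thus $\ip\varphi{Q_W}=L(\epsilon-\lambda b,t)+\lambda$. Given $\iota=i$, we can write $W=\epsilon_i+k_i(\zeta)$, where $k_i$ is nondecreasing and $c$-Lipschitz with $c=t+B\lambda$. The fixed-point equation says that $\E k_i(\zeta)=0$. For a convex Lipschitz function $\Psi$ with right derivative $\Psi'$,
\[
\E\Psi(c\zeta)-\E\Psi\{k_i(\zeta)\}\ge\E\big[\Psi'\{k_i(\zeta)\}\,\{c\zeta-k_i(\zeta)\}\big]\ge0 .
\]
The last step holds because both factors are nondecreasing in $\zeta$ and the second has mean zero. Hence $W$ is smaller than $\epsilon_\iota+c\zeta$ in the convex order, which proves the lemma for $z=\lambda$.

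The case $z=0$ follows from Lemma~\ref{lem:growth}. The function $z\mapsto L(\epsilon-zb,t)$ is convex and $1$-Lipschitz. Convexity covers $0<z<\lambda$, and the Lipschitz property covers $z<0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nonconvex}]
It suffices to prove \eqref{eq:either} for each $t>t_*$ with $\pi=C\delta^{-1}(\log n)\exp(-x^2/2)$. The theorem then follows exactly as Theorem~\ref{thm:main} did.

Regard $\pen$ as a function of $v$, and consider only points where it is finite. Put $t'=(1+\delta)t$. If there is no such point with $|v|\le t$, the first statement in \eqref{eq:either} is trivial. If there is none with $|v|\ge t'$, the second is trivial. Otherwise define
\[
\eta=\frac{\sqrt d+x}{\sqrt n}\le\frac{\delta^2}{C_0B},\qquad\Xi(\tau)=\frac{\delta^2\tau A'(\tau)}{240}.
\]
By \eqref{eq:slack},
\begin{equation}\label{eq:small}
x\tau+B\eta\,\tau A'(\tau)\le(C/C_0)\,\Xi(\tau)\qquad\text{for all }\tau\ge t .
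\end{equation}
By concentration, w.h.p.
\begin{equation}\label{eq:cone}
|g^\top v|\le\eta\sqrt n\,|v|\qquad\text{for all }v .
\end{equation}
Both objectives will be compared with $G_g(v)=A(|v|)-g^\top v+\pen(v)$. Put
\[
M=\E\min_{|v|\le t}G_g(v),\qquad\Upsilon(g)=\inf_{|v|\ge t'}\frac{G_g(v)+\Xi(|v|)-M}{|v|}.
\]
The minimum defining $M$ is $t$-Lipschitz in $g$. The function $\Upsilon$ is finite, concave and $1$-Lipschitz.

\medskip\noindent\emph{Case 1: $\E\Upsilon(g)<0$.} We show that $\EL>t$ w.h.p. Rotate $\mathbf 1^\perp\subset\R^n$ so that the centered noise lies along the first axis. Then
\[
nS_n(\epsilon-Zv)^2=(\sqrt n\,\sigma_n-g^\top v)^2+|Z_0v|^2,
\]
where $g$ is standard normal and $Z_0$ is an $(n-2)\times p$ standard normal matrix.

For a set $\mathcal U$ of unit vectors, the means of $\inf_{\mathcal U}|Z_0u|$ and $\sup_{\mathcal U}|Z_0u|$ differ from the mean of a $\chi_{n-2}$ variable by at most $\E\sup_{\mathcal U}g^\top u$ (Gordon, 1988). By concentration, w.h.p.\ $\big||Z_0v|-\sqrt n|v|\big|\le C\eta\sqrt n|v|$ for all $v$, and \eqref{eq:cone} holds.

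Write $\tau=|v|$ and $z=g^\top v/\sqrt n$, so that $|z|\le\eta\tau$. Then
\[
\big|S_n(\epsilon-Zv)^2-\{s_n(\tau)-z\}^2\big|\le2\{s_n(\tau)-\sigma_n\}|z|+C\eta\tau^2\le C\eta\tau^2 .
\]
Since $s_n(\tau)-z\ge s_n(\tau)/2$, the least squares objective in \eqref{eq:pen} is within $C\eta\tau A'(\tau)$ of $G_g(v)$, for all $v$ at once.

W.h.p., $G_g\ge M-xt$ on the ball of radius $t$, and $\Upsilon(g)<x$. The latter gives a point $v$ with $\tau=|v|\ge t'$ and $G_g(v)<M-\Xi(\tau)+x\tau$. By \eqref{eq:small}, this point has a strictly smaller objective than every point of the ball. The set of minimizers is closed, so $\EL>t$.

\medskip\noindent\emph{Case 2: $\E\Upsilon(g)\ge0$.} We show that $\ER\le t'$ with probability at least $1-\pi$. Put
\[
\tau_1=(1+B\eta)t\le(1+\delta/2)t,\qquad M_1=\sqrt NL(\epsilon,\tau_1)-A(t)+M .
\]

\emph{Step 1: a good point in the ball.} Take $b$ from Lemma~\ref{lem:shift} with $\lambda=\eta t$. With $g'$ an independent standard normal vector, set
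\[
g=Z^\top b/\sqrt N+(1-|b|^2/N)^{1/2}g' .
\]
Then $g$ is standard normal. Let $v$ minimize $G_g$ over the ball of radius $t$, and put $\tau=|v|$ and $z=g^\top v/\sqrt N$. W.h.p., $G_g(v)\le M+xt$, and $|z|\le\eta\tau$ by \eqref{eq:cone}.

Given $g$, the vector $Zv$ is normal with mean $zb$ and covariance $\tau^2(I-bb^\top/N)\preceq\tau^2I$. By the convexity of $D_N$, Lemma~\ref{lem:order}(a) and concentration, w.h.p.
\[
\sqrt ND_N(\epsilon-Zv)\le\sqrt NL(\epsilon-zb,\tau)+xt .
\]
The vector $\epsilon-zb$ has standard deviation at most $\sigma_N+\eta\tau$. For $u\ge\tau$ we have $\{(\sigma_N+\eta\tau)^2+u^2\}^{1/2}\le(1+\eta)s_N(u)$, and $\eta\le\delta/5$. So Lemma~\ref{lem:growth} and \eqref{eq:slack} give
\[
\sqrt N\{L(\epsilon-zb,t)-L(\epsilon-zb,\tau)\}\ge A(t)-A(\tau).
\]
Lemma~\ref{lem:shift} gives $\sqrt NL(\epsilon-zb,t)\le\sqrt NL(\epsilon,\tau_1)-g^\top v$. Combining these bounds, w.h.p.
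\begin{equation}\label{eq:inside}
\sqrt ND_N(\epsilon-Zv)+\pen(v)\le\sqrt NL(\epsilon,\tau_1)-A(t)+G_g(v)+xt\le M_1+2xt .
\end{equation}

\emph{Step 2: growth of $k(\tau)=\sqrt ND_N(\epsilon+\tau h)$.} Let $\tau_j=(1+\delta/50)^{j-1}\tau_1$ for $j\ge0$. Let $j_*$ be the first $j\ge1$ with $\tau_{j-1}\ge\sigma_n\sqrt{50/\delta}$. Since $t\ge\sigma_n/\sqrt n$, we have $j_*\le C\delta^{-1}\log n$. By Lemma~\ref{lem:order} and concentration, outside an event of probability $Cj_*\exp(-x^2/2)$,
\[
|k(\tau_j)-\sqrt NL(\epsilon,\tau_j)|\le Cx\tau_j\qquad(0\le j\le j_*).
\]
The function $k$ is convex. Its slope to the right of $\tau_j$ is therefore at least its average slope on $[\tau_{j-1},\tau_j]$. For $1\le j\le j_*$, Lemma~\ref{lem:growth} and \eqref{eq:slack} bound this average below by
\[
(1+\delta/5)A'(\tau_{j-1})-Cx/\delta\ge(1+\delta/6)A'(\tau_{j-1}),
\]
where we used $A'(\tau_0)\ge A'(t)/2$.

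On $[\tau_j,\tau_{j+1}]$ we have $A'\le(1+\delta/50)^2A'(\tau_{j-1})$. For $j=j_*$ the same bound holds on all of $[\tau_j,\infty)$, because $A'\le\sqrt n$. Hence $k'\ge(1+\delta/10)A'$ almost everywhere on $[\tau_1,\infty)$.

Let $\tau\ge t'$. Then $\tau-\tau_1\ge\delta\tau/4$. As $A'(u)/u$ is nonincreasing,
\[
A(\tau)-A(\tau_1)\ge\tfrac12(\tau-\tau_1)A'(\tau)\ge\delta\tau A'(\tau)/8 .
\]
Also $A(\tau_1)-A(t)\le B\eta\tau A'(\tau)$. With \eqref{eq:small}, we obtain for all $\tau\ge t'$
\begin{equation}\label{eq:grow}
\begin{aligned}
k(\tau)&\ge\sqrt NL(\epsilon,\tau_1)-Cxt+A(\tau)-A(\tau_1)+3\Xi(\tau)\\
&\ge M_1-M+A(\tau)+2\Xi(\tau).
\end{aligned}
\end{equation}

\emph{Step 3: no good point far away.} We have $\sqrt ND_N(r)=\max_{u\in\mathcal U}u^\top r$, where $\mathcal U$ consists of the permutations of $(a_N(i)/\sqrt N)_{i\le N}$. All of them have the same norm $\alpha\le1$. For the rank objective on $\{|v|\ge t'\}$, the auxiliary value is
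\[
{\rm AO}=\inf_{|v|\ge t'}\{k(|v|)-\alpha g^\top v+\pen(v)\}.
\]
The first part of the min--max theorem applies to this infimum. To see this, apply it to finite subsets of a countable set on which the graph of $\pen$ is dense, and pass to the limit.

Since $\Upsilon$ is concave, Jensen's inequality gives $\E\Upsilon(\alpha g)\ge\E\Upsilon(g)\ge0$. So w.h.p.\ $\Upsilon(\alpha g)\ge-x$. Together with \eqref{eq:grow} and \eqref{eq:small}, this yields
\[
{\rm AO}\ge M_1+\inf_{\tau\ge t'}\{\Xi(\tau)-x\tau\}\ge M_1+4xt .
\]
Outside an event of probability $C\delta^{-1}(\log n)\exp(-x^2/2)$, the rank objective is therefore at least $M_1+3xt$ on $\{|v|\ge t'\}$, and \eqref{eq:inside} holds. By lower semicontinuity, global minimizers exist, and they all have norm less than $t'$.
\end{proof}

\end{document}
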